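\documentclass{article}

\usepackage[sort,authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\fakeparagraph[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand\reds{\textsc{REDS}}

\title{\bf Merging the Lightest Pair: Short Proofs\\for the Iterative Knapsack Heuristics of \reds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that must run under changing budgets can be organized into nested subnetworks, each selected by solving a knapsack problem. For capacities $c/2$ and $c$ and items of weight at most $c/2$, Corti, Maag, Schauer, Pferschy and Saukh proved that growing the smaller optimum has the tight worst-case ratio $\frac23$, while shrinking the larger optimum has the tight ratio $\frac12$. We give a simpler proof of both results at full strength. It uses no ordering of the items, no split item and no case distinction. Instead, it (1) merges the two lightest parts of the larger optimum until three parts remain, and (2) observes that the growing heuristic earns at least as much as any two of them. One instance shows that both bounds are tight. The argument also yields a sharp trade-off between the two heuristics and the tight ratio $k/(2k-1)$ for growing through $k$ equally spaced capacities.
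\end{abstract}

\section{Introduction}

The energy and time available for inference on an edge device vary while the device is in use. The \reds{} framework of \citet{corti2023} therefore stores a chain of nested subnetworks and switches between them. Neurons and filters become knapsack items, with importance scores as profits and computational costs as weights. Nesting means that whatever is packed at one capacity must also be packed at every larger one.

\fakeparagraph{Iterative knapsack heuristics}
The \emph{bottom-up} heuristic solves the smaller knapsack and extends its solution optimally. The \emph{top-down} heuristic solves the larger knapsack and keeps the best subset that fits the smaller one. For capacities $c/2$ and $c$, and items that each fit into $c/2$, \citet[Theorems~1 and~2]{corti2023} show that the former retains $\frac23$ of the optimum at capacity $c$, that the latter retains $\frac12$ of the optimum at capacity $c/2$, and that neither constant can be improved. The related incremental knapsack problem accumulates profits over all stages~\citep{dellacroce2019,faenza2023}. \citet{dellacroce2019} already consider both heuristics for that objective, with arbitrary capacities.

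\fakeparagraph{Proofs by split items}
The proofs of \citet{corti2023} are the only ones we know for the two bounds. Their bottom-up proof orders the larger optimum in three groups, determined by the two stages of the heuristic. It then distinguishes whether some \emph{split item} straddles the capacity $c/2$. If none does, it asserts that the heuristic is optimal. Otherwise it bounds the prefix, the suffix and the split item by separate estimates. Their top-down proof chooses an ordering again, cuts it into three parts at the split item, and concludes by an exchange argument and a contradiction.

\fakeparagraph{Contributions}
We replace the orderings and split items by one fact: among four or more parts, the two lightest hold at most half of the weight. This leads to the following results.
\begin{itemize}
\item We derive both bounds from one partition, built by merging. The ratio $\frac23$ becomes the share of the best two among three parts (Sec.~\ref{sec:theory}).
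\item We show that the same argument relates the two heuristics on every instance and extends the bottom-up bound to any number of equally spaced capacities (Sec.~\ref{sec:further}). The proof of the original bounds does not depend on these additions.
\end{itemize}
Several ingredients are borrowed. Cutting the optimum into three parts and the exchange step in our Theorem~\ref{th:td} come from the top-down proof of \citet{corti2023}. Our tight instance is their top-down instance with one profit left variable. Merging the two lightest objects is the step of \citet{huffman1952}, and combining bins that fit together is bin packing folklore, familiar from the factor-two analysis of First-Fit~\citep[Chapter~9]{vazirani2001}. No result from these works is assumed below.

We begin by running the argument on five items.

\section{Merging Applied to a Simple Instance}

Take capacities $6$ and $12$ and the following items.
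\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Item & $1$ & $2$ & $3$ & $4$ & $5$\\ \hline
Weight & $1$ & $3$ & $4$ & $4$ & $5$\\ \hline
Profit & $2$ & $3$ & $4$ & $4$ & $5$\\ \hline
\end{tabular}
\end{center}
The larger optimum is $\{1,2,3,4\}$, with profit $13$. Merging its two lightest items leaves the parts $\{1,2\}$, $\{3\}$ and $\{4\}$, with profits $5$, $4$ and $4$. Each part fits into capacity $6$. The first bottom-up stage chooses $\{1,5\}$, although it could have chosen $\{1,2\}$. The second stage can still choose $\{3\}$. The heuristic therefore earns at least $5+4\ge\frac23\cdot13$.

\section{Iterative Knapsack Bounds}
\label{sec:theory}

An instance consists of a capacity $c>0$ and finitely many items with nonnegative weights and profits. We write $W(I)$ and $P(I)$ for the weight and profit of an item set $I$, and call $I$ \emph{light} if $W(I)\le c/2$. As in \citet{corti2023}, every single item is assumed to be light. With ties broken arbitrarily, let
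\begin{itemize}
\item $O$ be a most profitable set of weight at most $c$;
\item $S$ be a most profitable light set;
\item $T$ be a most profitable set that is disjoint from $S$ and has weight at most $c-W(S)$;
\item $D$ be a most profitable light subset of $O$.
\end{itemize}

\begin{lemma}\label{lem:merge}
$O$ has a partition into three light sets $X,Y,Z$, possibly empty, such that $Y$ and $Z$ are disjoint from $S$.
\end{lemma}

\begin{proof}
Start with $O\cap S$ as one part and each item of $O\setminus S$ as a part of its own. All parts are light, and at most one meets $S$. While there are four or more parts, merge the two lightest. Together they weigh at most $W(O)/2\le c/2$, so both properties persist. Finally, add empty parts if there are fewer than three.
\end{proof}

\paragraph{Bottom-up knapsack.}
This heuristic packs $S$ at capacity $c/2$ and $S\cup T$ at capacity $c$.

\begin{theorem}[\citealp{corti2023}]\label{th:bu}
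Every instance satisfies $P(S)+P(T)\ge\frac23P(O)$. The constant $\frac23$ cannot be increased.
\end{theorem}

\begin{proof}
The two most profitable of $X,Y,Z$ carry at least $\frac23P(O)$. One of these two is disjoint from $S$ and weighs at most $c/2\le c-W(S)$, so its profit is at most $P(T)$. The other is light, so its profit is at most $P(S)$. This proves the inequality.

For tightness, let $1<q<2$ and take four items.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Item & $1$ & $2$ & $3$ & $4$\\ \hline
Weight & $c/3$ & $c/3$ & $c/3$ & $c/2$\\ \hline
Profit & $1$ & $1$ & $1$ & $q$\\ \hline
\end{tabular}
\end{center}
A light set holds at most one item, so $S=\{4\}$ and $P(T)=1$. Item $4$ fits into capacity $c$ with at most one other item, and $q+1<3$, so $O=\{1,2,3\}$. The ratio $(q+1)/3$ tends to $\frac23$ as $q\to1$.
\end{proof}

\paragraph{Top-down knapsack.}
This heuristic packs $O$ at capacity $c$ and $D$ at capacity $c/2$.

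\begin{theorem}[\citealp{corti2023}]\label{th:td}
Every instance satisfies $P(D)\ge\frac12P(S)$. The constant $\frac12$ cannot be increased.
\end{theorem}

\begin{proof}
The sets $S$ and $Z$ are disjoint and light, so $P(S)+P(Z)\le P(O)$. Since $X$ and $Y$ are light subsets of $O$,
\[
P(S)\le P(O)-P(Z)=P(X)+P(Y)\le 2P(D).
\]
In the four-item instance above, $P(D)/P(S)=1/q$, which tends to $\frac12$ as $q\to2$.
\end{proof}

\section{Further Consequences of Merging}
\label{sec:further}

\subsection{Trade-off between the heuristics}

The two worst cases occur at opposite ends of the range of $q$. In fact, no instance is a worst case for both heuristics. Suppose that $P(O)>0$, and write their ratios as
\[
\alpha=\frac{P(S)+P(T)}{P(O)},\qquad \beta=\frac{P(D)}{P(S)}.
\]

\begin{theorem}
Every instance with $P(O)>0$ satisfies $3\alpha\ge1+1/\beta$. For each $\beta\in(\frac12,1)$, some instance attains equality.
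\end{theorem}

\begin{proof}
Each of $X,Y,Z$ has profit at most $P(D)$. Hence $P(O)\le3P(D)$, and the proof of Theorem~\ref{th:bu} even gives $P(D)+P(T)\ge\frac23P(O)$. As $P(S)\ge P(D)>0$, we obtain
\[
\alpha=\frac{P(D)+P(T)}{P(O)}+\frac{P(S)-P(D)}{P(O)}
\ge\frac23+\frac{P(S)-P(D)}{3P(D)}
=\frac13\Bigl(1+\frac1\beta\Bigr).
\]
The four-item instance has $3\alpha=1+q$ and $\beta=1/q$.
\end{proof}

\subsection{Bottom-up knapsack with $k$ stages}

The experiments of \citet{corti2023} include four and ten equally spaced budgets, while their analysis covers two. Let $k\ge2$ and assume that every item weighs at most $c/k$. In stage $j=1,\dots,k$, the bottom-up heuristic adds a most profitable set $S_j$ of unpacked items that keeps the total weight at most $jc/k$. Each stage thus has free capacity at least $c/k$. As before, $O$ is optimal for capacity $c$.

\begin{theorem}
The $k$-stage heuristic satisfies $\sum_{j=1}^kP(S_j)\ge\frac{k}{2k-1}P(O)$. The constant cannot be increased for any $k\ge2$.
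\end{theorem}

\begin{proof}
Partition $O$ into $O\cap S_1,\dots,O\cap S_k$ and singletons for its remaining items. While there are at least $2k$ parts, merge the two lightest, which together weigh at most $c/k$. Then add empty parts until there are exactly $2k-1$. No $S_j$ meets two parts, and every part either weighs at most $c/k$ or equals some $O\cap S_j$.

The $k$ most profitable parts carry at least $\frac{k}{2k-1}P(O)$. Assign each of them that meets some $S_j$ to the smallest such $j$. These stages are distinct, because no $S_j$ meets two parts. Assign the rest of the $k$ parts one-to-one to the unused stages. The part assigned to stage $j$ avoids $S_1,\dots,S_{j-1}$, and it either weighs at most $c/k$ or is contained in $S_j$. It was therefore a feasible choice at that stage, and its profit is at most $P(S_j)$. Summing over $j$ proves the inequality.

For tightness, take $2k-1$ items of weight $c/(2k-1)$ and profit $1$, together with $k$ items of weight $c/k$ and profit $q>1$. No two items fit together into capacity $c/k$, so every stage fills its free capacity with one item of profit $q$. The heuristic earns $kq$, whereas $P(O)\ge2k-1$. Now let $q\to1$.
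\end{proof}

\section{Conclusion}

Merging the lightest pair reduces the larger optimum to three light parts, at most one of which meets the smaller optimum. The bottom-up bound then follows by taking the best two parts, and the top-down bound by a single exchange.

Two questions remain outside this paper. First, we have not determined the ratio of the top-down heuristic for more than two stages. Second, like the original theorems, our results concern additive weights and profits. They do not cover the dependencies between layers in the \reds{} models for depth-wise convolutions and vision transformers.

\begin{thebibliography}{5}

\bibitem[Corti et~al.(2023)]{corti2023}
F.~Corti, B.~Maag, J.~Schauer, U.~Pferschy, and O.~Saukh.
REDS: Resource-efficient deep subnetworks for dynamic resource constraints.
arXiv:2311.13349, 2023.

\bibitem[Della~Croce et~al.(2019)]{dellacroce2019}
F.~Della~Croce, U.~Pferschy, and R.~Scatamacchia.
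On approximating the incremental knapsack problem.
\emph{Discrete Applied Mathematics}, 264:26--42, 2019. Preprint: arXiv:1801.04801.

\bibitem[Faenza et~al.(2023)]{faenza2023}
Y.~Faenza, D.~Segev, and L.~Zhang.
Approximation algorithms for the generalized incremental knapsack problem.
\emph{Mathematical Programming}, 198:27--83, 2023.

\bibitem[Huffman(1952)]{huffman1952}
D.~A. Huffman.
A method for the construction of minimum-redundancy codes.
\emph{Proceedings of the IRE}, 40(9):1098--1101, 1952.

\bibitem[Vazirani(2001)]{vazirani2001}
V.~V. Vazirani.
\emph{Approximation Algorithms}.
Springer, 2001.

\end{thebibliography}

\end{document}
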